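# Entropy and Extinction of Stable Fixed Points in Asymmetric Networks of Bistable Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the stable fixed points of $N$ neurons with local force $x-x^p$, $p\ge3$ odd, and independent Gaussian couplings of strength $g$. We prove an exact formula for the growth rate of their mean number at every $g$. The rate turns negative at a finite coupling $g_c$, which answers a question of Marino, Livi and Politi. For all sufficiently large $p$ we prove that the formula also holds for a typical network at every $g<g_c$, so that $g_c$ is a sharp threshold between exponentially many stable fixed points and none. For the cubic force we obtain the exact typical rate only at small $g$. We also prove that, with high probability, it has exponentially many stable fixed points for $g\le14$ and none for $g\ge31$.

**Keywords:** Stable Fixed Points, Random Neural Networks, Kac–Rice Formula, Marginal Stability

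*Introduction* – Networks of bistable neurons store information in their stable fixed points (SFPs), so it matters how many of these withstand random asymmetric interactions. Marino, Livi and Politi [1] studied this problem for the cubic force. By treating each loss of an SFP as the fold bifurcation of a single neuron, they obtained a perturbative growth rate which is positive at every coupling. They left open whether the true rate reaches zero at a finite coupling.

More is known about equilibria counted regardless of stability. For sigmoidal networks their mean number was studied in [2,3] and recently determined rigorously by Touboul [4]. Stability has been resolved for isotropic random fields, whose Jacobian is an elliptic Ginibre matrix with a scalar shift [5,6]. Typical counts for such fields come from second moments [7] or replicas [8]. Closest to our problem is the mean-field theory of Stern, Sompolinsky and Abbott [9] for self-exciting sigmoidal units. Assuming Gaussian inputs, they found a collective stability condition, and predicted that marginal SFPs dominate and eventually disappear.

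In this Letter we treat the model of [1], and its analogues with steeper wells, without perturbation theory and without assuming Gaussian inputs. There are two obstacles. First, a fixed point with the wrong statistics must be shown to be stable with *superexponentially* small probability. Second, the relevant SFPs are marginal, so that a slight change of the couplings destroys them and concentration of measure does not apply directly. All proofs are in the End Matter.

*The model* – Let $p\ge3$ be odd and $f(x)=x^p-x$. We consider
$$\dot x_i=-f(x_i)+g\sum_{j=1}^N G_{ij}x_j,\qquad G=A/\sqrt N, \tag{1}$$
where $g>0$ and the $A_{ij}$ are independent standard Gaussians. The model of [1] is $p=3$. The Jacobian is $J=gG-D$, with $D=\operatorname{diag}f'(x_i)$. An SFP is a fixed point at which all eigenvalues of $J$ have negative real part, and $\mathcal N$ is the number of SFPs. All limits $N\to\infty$ are at fixed $p$ and $g$.

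An isolated neuron has folds at $\pm y_0$, where $y_0=p^{-1/(p-1)}$. Put $b=-f(y_0)$, and let $X:(-b,\infty)\to(y_0,\infty)$ be the inverse of $f$. We write $\varphi_\sigma$ for the centred Gaussian density of variance $\sigma^2$, and $Z$ for a standard Gaussian variable, with law $\gamma$ and distribution function $\Phi$.

*Results* – Let $\mu$ be a probability density on $\{|x|>y_0\}$ with finite moment of order $2p$. Set $q=\int x^2d\mu$, $\sigma=g\sqrt q$, and
$$S(\mu)=-\int\ln\frac{\mu(x)}{f'(x)\varphi_\sigma(f(x))}\,d\mu,\qquad \Gamma(\mu)=g^2\int\frac{d\mu}{f'(x)^2},\qquad \Sigma(g)=\sup_{\Gamma(\mu)\le1}S(\mu). \tag{2}$$

**Theorem 1.** *For every odd $p\ge3$ and every $g>0$,*
$$\lim_{N\to\infty}N^{-1}\ln\mathbb E\mathcal N=\Sigma(g).$$
*The function $\Sigma$ is strictly decreasing and changes sign at a coupling $0<g_c<\infty$. For $g>g_c$, with probability at least $1-e^{-cN}$ for large $N$, all fixed points are linearly unstable and Lebesgue-almost every trajectory fails to converge.*

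*The supremum in (2) is attained. Every maximizer has $\Gamma=1$ and, for some $a\in\mathbb R$ and $\lambda>0$, the form*
$$\mu(x)\propto f'(x)\exp\Big[-\frac{f(x)^2}{2\sigma^2}+\frac{ax^2}{q}-\frac{\lambda}{f'(x)^2}\Big],\qquad |x|>y_0. \tag{3}$$

The estimate $\ln[2\Phi(b/g)]$ of [1] results from replacing $\sigma$ by $g$ and dropping the constraint $\Gamma\le1$. This constraint, the analogue of the condition in [9], is active even at arbitrarily weak coupling, because $\int dx/f'(x)$ diverges at the fold.

A large mean does not imply that a given network has any SFP. To state what happens typically, put $y=X(\sigma|Z|)$ and
$$g_1=\sup\big\{\sigma/\sqrt{\mathbb Ey^2}\ :\ \sigma>0,\ \sigma^2\,\mathbb Ef'(y)^{-2}<\mathbb Ey^2\big\}.$$

**Theorem 2.** *Let $p\ge3$ be odd.*

*(a) If $g<g_1$, there is $c>0$ such that $\mathbb P(\mathcal N\ge e^{cN})\to1$. For $p=3$ one has $14<g_1\le g_c<31$.*

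*(b) There is $g_0(p)>0$ such that, for $g<g_0(p)$,*
$$N^{-1}\ln\mathcal N\to\Sigma(g)\quad\text{in probability}. \tag{4}$$

In particular, the cubic network has exponentially many SFPs at $g=5$, where the simulations of [1] could not detect any exponential growth.

*Steeper wells* – For large $p$ we obtain the typical behaviour at every coupling other than $g_c$.

**Theorem 3.** *There is $p_0$ such that, for every odd $p\ge p_0$, the limit (4) holds for all $0<g<g_c$. Hence, with probability tending to one, $\mathcal N$ is exponentially large for $g<g_c$ and zero for $g>g_c$.*

The delicate point is the neighbourhood of $g_c$. There, any clustering of SFPs with positive entropy could make the mean misleading. Marginality rules this out: when $\Gamma=1$, the smooth response of the neurons accounts for essentially the whole distance between two nearby fixed points, and leaves no room for sign flips.

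*Conclusions and perspectives* – The SFPs of (1) become extinct at a finite coupling because of a collective stability constraint. For steep wells, (2) gives their typical entropy and the exact threshold. For $p=3$ we have not proved that the threshold is sharp, and our $p_0$ and $g_0$ are not explicit. By Proposition 5 below, it would suffice to verify an inequality for couplings of the one-dimensional law (3). The sizes of the basins, the attractors beyond $g_c$, and symmetric couplings are not addressed here.

## END MATTER

We write KL for relative entropy, $\mathsf H$ for binary entropy, and $\gamma_\kappa$ for $\gamma$ conditioned on $(-\kappa,\infty)$. The matrix $G_0$ is an unconditioned copy of $G$, and $s_1\le s_2\le\dots$ denote singular values. Constants $c,C$ never depend on $N$.

We use three known results. In the last two, $D$ is real diagonal and its empirical spectral law converges to the law of a variable $d$.

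**(R1)** [11, Theorem 1.4G], based on work of Szarek and Śniady. For every real matrix $M$,
$$\mathbb P\big(s_j(M-gG_0)\le\epsilon\big)\le\big(\sqrt{2e}\,N\epsilon/(jg)\big)^{j^2}.$$

**(R2)** [12]. For $\epsilon>0$, the quantity $N^{-1}\sum_j\epsilon/(s_j(D-gG_0)^2+\epsilon^2)$ converges in probability to $(\omega-\epsilon)/g^2$. Here $\omega>0$ solves $\omega-\epsilon=g^2\,\mathbb E[\omega/(d^2+\omega^2)]$.

**(R3)** [13, Proposition 2.1 and Section 3]. Let $\|D\|\le C$. Let $z$ range over a compact subset of $\mathbb C$ on which $\min_i|z+D_{ii}|\ge c$ and $g^2\mathbb E|z+d|^{-2}<1$. Then $\inf_z s_1(z+D-gG_0)$ exceeds a positive constant with probability tending to one.

### A. The variational problem

The function $X$ is increasing and concave, with $X(0)=1$. Also $y_0\ge3^{-1/2}$ and $b=(1-1/p)y_0$. From $X^p=u+X$ and $yf'(y)=pf(y)+(p-1)y$ we get
$$X(u)\le(1+2u_+)^{1/p},\qquad X'(u)\le\frac{X(u)}{p(u+b)},\qquad X'(u)\ge\frac1{p(1+2u)}\ \ \text{for }u\ge0. \tag{5}$$
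Since $f''/f'$ decreases on $(y_0,\infty)$, the function $X'^2$ is decreasing and convex.

Symmetrizing a non-symmetric $\mu$ strictly increases $S$. A symmetric $\mu$ is the law of $x=sX(\sigma W)$, where $s$ is a uniform sign and $W>-\kappa:=-b/\sigma$ is independent of $s$, with law $\nu$. Conversely, any such pair $(\nu,\sigma)$ defines a law for the coupling $\sigma/\sqrt q$. With $m=\mathbb EW^2$,
$$S=\ln2-\mathrm{KL}(\nu|\gamma)=\ln[2\Phi(\kappa)]-\mathrm{KL}(\nu|\gamma_\kappa),\qquad \Gamma=\frac{\sigma^2\,\mathbb EX'(\sigma W)^2}{q},\qquad \tfrac13\le q\le(1+2\sigma\sqrt m)^{2/p}. \tag{6}$$

*1. Maximizers.* Along a maximizing sequence, (6) bounds $\mathrm{KL}(\nu|\gamma)$, hence also $m$, $\sigma$ and $1/\sigma$. Compactness and lower semicontinuity give a maximizer.

At fixed $q$ the problem is to minimize a relative entropy under linear constraints. The functions $1,X^2,X'^2$ are linearly independent on every set of positive measure, so bounded perturbations of $\nu$ move $(q,\Gamma)$ in any direction. Lagrange multipliers therefore exist, and they give (3) with $\lambda\ge0$. Since $\lambda=0$ would make $\Gamma$ infinite, we have $\lambda>0$ and $\Gamma=1$. Varying $q$ at fixed $\Gamma$ gives $a=(m-1)/2$.

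*2. Monotonicity.* Fix $\nu$ and lower $\sigma$. Then $S$ is unchanged and the coupling tends continuously to zero. The variable $v=\sigma^{-1/p}X(\sigma W)$ solves $v^p-\theta v=W$ with $\theta=\sigma^{1/p-1}$, and
$$\Gamma=\mathbb E(pv^{p-1}-\theta)^{-2}\big/\mathbb Ev^2 .$$
Implicit differentiation shows that both $v$ and $pv^{p-1}-\theta$ increase with $\theta$. So *every smaller coupling is reached with the same $S$ and a strictly smaller $\Gamma$*. As maximizers have $\Gamma=1$, it follows that $\Sigma$ is strictly decreasing.

*3. Change of sign.* Here the constants do not depend on $p$. By (5),
$$\Gamma\le C_\theta\,\sigma/p^2\qquad\text{if }\nu=\gamma_k,\quad 0\le\sigma k\le\theta b,\quad\theta<1. \tag{7}$$
Thus $g_1>0$, and $\Sigma>0$ for small $g$.

Now suppose $S\ge0$ and $\Gamma\le1$, so that $m\le C$. Put $r(u)=\frac12\frac{d\nu}{d\gamma}(u/\sigma)$ and $\phi(r)=r\ln r-r+1$. The inequality $S\ge0$ implies
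$$\int_{-b}^\infty\phi(r(u))\,e^{-u^2/2\sigma^2}du\le b. \tag{8}$$
If $\sigma\ge10$, Jensen's inequality shows that the average of $r$ on $[0,10]$ exceeds $0.4$. Then (5) gives $\mathbb EX'^2\ge c/(p^2\sigma)$, and (6) gives $\sigma^{1-2/p}\le Cp^2$. Hence
$$S\ge0,\ \Gamma\le1\quad\Longrightarrow\quad g/\sqrt3\le\sigma\le Cp^2, \tag{9}$$
and $g_c$ is finite.

*4. The case $p=3$.* For $u\ge0$ one has $u^{2/3}+\frac23\le X^2\le u^{2/3}+1$. We also use $\mathbb E|Z|^{2/3}=0.80238\ldots$ and
$$\int_0^\infty X'^2=\frac{\ln(2+\sqrt3)}{2\sqrt3}=0.38017\ldots,\qquad\int_0^\infty X'^4\le\frac1{48},\qquad\int_0^\infty\frac{1-e^{-u^2/2\sigma^2}}{9u^{4/3}}du=\frac{0.33521\ldots}{\sigma^{1/3}}.$$

Take $\nu=\gamma_0$ and $\sigma=48$, so that $11.26<q<11.60$. The bound $X'^2\ge\frac19u^{-4/3}-\frac4{27}u^{-2}$ gives $\int_0^\infty X'^2e^{-u^2/2\sigma^2}du<0.292$. Thus $\sigma^2\mathbb EX'^2<11.19<q$, and $g_1>48/\sqrt{11.6}>14$.

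Conversely, let $S\ge0$, $\Gamma\le1$ and $g\ge14$, so that $\sigma\ge8$. Apply $rt\ge1-e^{-t}-\phi(r)$ with $t=4X'^2$. Use $t\ge1$ for $u<0$ and $1-e^{-t}\ge t-t^2/2$ for $u>0$. With (8), this gives
$$q/\sigma^2=g^{-2}\ge\mathbb EX'^2\ge0.797\,(0.30-0.34\,\sigma^{-1/3})/\sigma. \tag{10}$$
Suppose $\sigma\ge180$. Then $\mathrm{KL}(\nu|\gamma_\kappa)\le0.8\kappa<0.0018$. If $m>1$, this relative entropy is at least $(m-1-\ln m)/2$, so $m\le1.09$. Hence $q\le1.03\,\sigma^{2/3}+1$, which contradicts (10). Therefore $\sigma<180$, and (10) yields $g<30.8$.

### B. Upper bound on the mean

In this section "stable" means that no eigenvalue has positive real part.

By Bézout's theorem there are at most $p^N$ fixed points. We may therefore discard events of probability $e^{-KN}$ with $K$ large, and assume $\|G\|\le C$ and $g\operatorname{tr}G\ge-N/2$. The fixed-point equation and $\operatorname{tr}J\le0$ then place the empirical law $L_x$ of a stable fixed point in the weakly compact set
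$$\mathcal K=\Big\{\mu:\ \int x^{2p}d\mu\le C,\ \int x^{p-1}d\mu\ge\tfrac1{2p}\Big\}.$$

Nonzero fixed points are almost surely nondegenerate. By the Kac–Rice formula [10], the mean number of those with a property $\mathcal P$ is
$$\int\prod_i\varphi_{g|x|/\sqrt N}(f(x_i))\;\mathbb E_x\big[|\det J|\,1_{\mathcal P}\big]\,dx. \tag{11}$$
Under $\mathbb P_x$ one has $gG=gG_0(1-ee^T)+\hat fe^T$, where $e=x/|x|$ and $\hat f=f(x)/|x|$. In particular $Je=-(p-1)x^p/|x|$, the power being taken coordinatewise.

*1. Determinants.* Expanding in principal minors gives (cf. [4])
$$\mathbb E\det(D-gG_0)^2=\int_0^\infty e^{-t}\prod_i\big(D_{ii}^2+g^2t/N\big)\,dt. \tag{12}$$
This is at most $\det D^2/(1-\Gamma(L_x))$ when $\Gamma(L_x)<1$. It is always at most $CNe^{2NF_{L_x}(0)}$, where
$$F_\mu(z)=\tfrac12\max_{\tau\ge0}\Big[\int\ln\big((z+f')^2+\tau\big)d\mu-\tau/g^2\Big].$$
The maximum is at $\tau=0$ exactly when $g^2\int(z+f')^{-2}d\mu\le1$. Restricting it to $\tau\ge\epsilon$ changes $F$ by $O(\epsilon)$, so $F$ is continuous on $\mathcal K\times\mathbb R$.

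Suppose that $G$ is conditioned on its action on a subspace of dimension $k\le2$, on which $J$ is bounded. Then $\det J^2$ is at most $C$ times the sum of the squared minors of order $N-k$ of $D-gG_0$. By multilinearity, each minor has mean square at most $(N/g^2)^k$ times (12). So the conditioning costs at most a factor $CN^6$.

*2. The probability of stability.*

**Lemma 1.** *Let $L_x\in\mathcal K$ and $L_x\to\mu$. Unless $\mu$ is carried by $\{f'\ge0\}$ and $\Gamma(\mu)\le1$, we have $N^{-1}\ln\mathbb P_x(J\text{ stable})\to-\infty$.*

*Proof.* Fix a compact interval $I\subset(0,\infty)$ and $\delta,K>0$. We first show that, with probability at least $1-e^{-KN}$,
$$\big|N^{-1}\ln|\det(z-J)|-F_\mu(z)\big|\le\delta\quad\text{for some }z\in I. \tag{13}$$
We may assume $\|J\|_F^2\le CN$. Take $kN$ equally spaced points in $I$, and work in an orthonormal basis starting with $e$. The columns $i\ge2$ of $J$ are then independent Gaussian vectors with covariance $g^2/N$ times the identity. Let $d_i(z)$ be the distance of column $i$ of $z-J$ from the span of the others.

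Suppose that, for some $i\ge2$, we have $d_i(z_j)\le e^{-\theta N}$ at $k$ grid points. The corresponding unit normals $n_j$ depend only on the other columns, and $|n_j^T(z_j-J)|\le e^{-\theta N}$. Multiplying $\sum_lc_ln_l^T$ by $\prod_{l\ne j}(z_l-J)$ isolates $c_j$, up to an exponentially small error. Hence the matrix $(n_1,\dots,n_k)$ has least singular value at least $N^{-C_k}$.

Given other columns with this property, the $k$ projections of column $i$ on the $n_j$ have joint density at most $N^{C_k}$. By a union bound, outside probability $N^{C_k}e^{-k\theta N}$ each $i$ spoils fewer than $k$ grid points. Some grid point $z$ therefore has $d_i(z)>e^{-\theta N}$ for all $i\ge2$. Row $i$ of $(z-J)^{-1}$ has norm $1/d_i(z)$, and $|(z-J)e|\ge z$. It follows that $s_1(z-J)\ge e^{-2\theta N}$.

The matrix $z-J$ is a rank-one perturbation of $z+D-gG_0$. By (R1) and interlacing, outside probability $kN^2e^{-2KN}$ we have
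$$s_{j+1}(z-J)\ge\frac{gj}{3N}e^{-2KN/j^2}$$
for all $j$ and all grid points. At the selected point, for $\epsilon<1$ and fixed $j_0$,
$$\frac1{2N}\sum_j\ln\big(1+\epsilon^2/s_j^2\big)\le2\theta j_0+4K/j_0+C\epsilon+o(1). \tag{14}$$

The regularized sum $(2N)^{-1}\sum_j\ln(s_j^2+\epsilon^2)$ is $C/(\epsilon N)$-Lipschitz in the standard Gaussian entries, so it concentrates at speed $N^2$. By interlacing and integration of (R2) in $\epsilon$, its limit is
$$\tfrac12\max_{\omega\ge0}\Big[\int\ln\big((z+f')^2+\omega^2\big)d\mu-(\omega-\epsilon)^2/g^2\Big]=F_\mu(z)+O(\epsilon),$$
uniformly on $I$. Choosing $\epsilon,j_0,\theta,k$ in this order proves (13).

Now suppose that stability has probability at least $e^{-K'N}$ along a subsequence. A diagonal argument selects stable matrices that eventually satisfy (13) for every rational $I$ and $\delta$. Their spectral laws have bounded second moments, and a subsequence converges to a law on $\{\operatorname{Re}z\le0\}$. Its logarithmic potential equals $F_\mu$ on $(0,\infty)$, so $F_\mu$ is real analytic there.

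Let $z_0=\max(0,-\min_{\operatorname{supp}\mu}f')$. The identity $F_\mu(z)=\int\ln(z+f')d\mu$ holds for large $z$, hence for all $z>z_0$. If $z_0>0$, then $\int(z+f')^{-1}d\mu$ would continue analytically through $z_0$, contrary to Pringsheim's theorem. So $z_0=0$, and $\tau=0$ is optimal for every $z>0$. Letting $z\downarrow0$ gives $\Gamma(\mu)\le1$. ∎

*3. Conclusion.* Apply the Cauchy–Schwarz inequality in (11). A law excluded by Lemma 1 has neighbourhoods whose contribution has an arbitrarily negative rate. For any other law, $F_\mu(0)=\int\ln f'\,d\mu$. Sanov's theorem, with reference measure $\varphi_\sigma(f(x))dx$, then bounds the rate of shrinking neighbourhoods by $S(\mu)$, which is $-\infty$ if $\mu$ has no density. Compactness gives $\limsup N^{-1}\ln\mathbb E\mathcal N\le\Sigma(g)$.

For $g>g_c$, Markov's inequality shows that, outside an exponentially small event, each of the finitely many fixed points has an unstable eigenvalue. By the centre-stable manifold theorem, they attract a null set.

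### C. Robust fixed points

Call $\mu$ *regular* if it is symmetric, has $\Gamma<1$, and has a Lipschitz log-density on a support $\{y_1\le|x|\le y_2\}$ with $y_1>y_0$. Removing the smallest values of $|x|$ strictly lowers $\Gamma$. So a maximizer can be approximated by regular truncations, with convergence of $S$.

Fix a regular $\mu$. Cut its support into $n=\lfloor N^{1/3}\rfloor$ consecutive cells of masses $N_j/N$, with integers $N_j\asymp N/n$. Let $\Omega$ be the set of points with exactly $N_j$ coordinates in cell $j$. Then $\mu^{\otimes N}(\Omega)\ge(N+1)^{-n}$. All cells but at most one have diameter $O(1/n)$, so on $\Omega$ every Lipschitz function $\psi$ satisfies $\sum_i\psi(x_i)=N\int\psi\,d\mu+O(N^{2/3})$.

Put
$$B_z=(z+D)^{-1},\qquad T_z=(1-gGB_z)^{-1}gG,\qquad C_0=4+\sqrt m .$$
A fixed point $x\in\Omega$ is *robust* if $\|G\|\le C_0$ and, for all $z$ with $\operatorname{Re}z\ge0$ and $|z|\le gC_0+1$:

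- $T_z$ exists and $\|T_z\|\le C_1$;
- every block of $T_z$ with at most $N^{9/10}$ rows and columns has norm at most $N^{-1/30}$.

Robust points are SFPs, because $z-J=(1-gGB_z)(z+D)$.

**Lemma 2.** *For $C_1$ large, $\mathbb P_x(x\text{ is robust and }|\det J|\ge N^{-1}\det D)\to1$ uniformly on $\Omega$.*

*Proof.* Let $R=(1-gG_0B_z)^{-1}$ and $T^0=RgG_0=(R-1)B_z^{-1}$. By (R3), with high probability $\|R\|\le C$ for all relevant $z$. Let $\zeta$ be a Lipschitz function of $s_1(1-gG_0B_z)$, equal to $1$ above $1/C$ and to $0$ below $1/(2C)$. For deterministic unit vectors $v,w$, Gaussian integration by parts gives
$$\mathbb E[\zeta\,v^TT^0w]=\frac gN\,\mathbb E\Big[g\zeta\,w^TB_zRR^Tv+\sum_{i,j}(\partial_{ij}\zeta)(v^TR)_iw_j\Big]=O(1/N).$$
The function $\zeta v^TT^0w$ is $C$-Lipschitz in $G_0$. Its modulus therefore exceeds $N^{-1/25}$ with probability at most $Ce^{-cN^{23/25}}$.

Take a union bound over nets of size $e^{CN^{9/10}\ln N}$ in $z,v,w$. With high probability, $|v^TT^0w|\le CN^{-1/25}$ whenever each of $v,w$ either is a unit vector with at most $N^{9/10}$ nonzero entries, or is one of $e$, $B_ze$, $B_z\hat f$.

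Under $\mathbb P_x$ we have $gG=gG_0+ve^T$ with $v=\hat f-gG_0e$. The vector $Rv=\hat f+T^0(B_z\hat f-e)$ is bounded, and has norm $O(N^{-1/25})$ on any $N^{9/10}$ coordinates. Moreover,
$$\Delta:=1-e^TB_zRv=\sum_ie_i^2\,\frac{z+(p-1)x_i^{p-1}}{z+px_i^{p-1}-1}+o(1),$$
and each fraction has real part at least $2/3$. The Sherman–Morrison formula $T_z=T^0+\Delta^{-1}Rv\,e^TB_zRB_z^{-1}$ now gives robustness.

At $z=0$ we have $|\det J|=|\Delta|\det D\,|\det(1-gG_0B_0)|$. For small $c$, the logarithm of the last factor equals $Y=\sum_j\ln\max(s_j(1-gG_0B_0),c)$ with high probability. The function $Y$ is $C$-Lipschitz in $\sqrt NG_0$, and $\mathbb Ee^Y\ge\mathbb E\det(1-gG_0B_0)=1$. Gaussian concentration gives $\mathbb EY\ge-C$, and then $Y\ge-\frac12\ln N$ with high probability. ∎

Let $\mathcal R$ be the number of robust points. By (11) and (12),
$$\mathbb E\mathcal R=\exp\big[NS(\mu)+O(N^{2/3})\big]. \tag{15}$$
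This completes the proof of Theorem 1.

**Lemma 3 (repair).** *Let $x$ be robust for $G$, and let $N$ be large.*

*(a) No other fixed point in $\Omega$ has the same signs as $x$ and lies within distance $2N^{2/5}$ of it.*

*(b) If $\|\tilde G-G\|\le N^{-1/8}$, then $\tilde G$ has an SFP within distance $N^{2/5}$ of $x$.*

*Proof.* Call a diagonal matrix $\Theta$ *thin* if $\|\Theta\|\le C$ and $\|\Theta\|_F\le CN^{2/5}$. At most $N^{9/10}$ of its entries exceed $CN^{-1/20}$. Hence any two thin matrices satisfy
$$\|\Theta_1T_z\Theta_2\|\le CN^{-1/30}. \tag{16}$$
The same holds for $\tilde T_z=(1-g\tilde GB_z)^{-1}g\tilde G$, which equals $T_z+O(N^{-1/8})$.

(a) For such a point $\tilde x$, the vector $w=f(\tilde x)-f(x)$ satisfies $w=T_0\Theta w$ with $\Theta$ thin. By (16), $w=0$.

(b) Start from $x^0=x$, $v^0=f(x)$ and $s_i=\operatorname{sign}x_i$. Fix $\delta\le b/2$, depending only on $\mu$, such that all margins $s_iv_i^0+b$ are at least $2\delta$. For $k\ge1$, set
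$$v^k=v^{k-1}+(1-g\tilde GB_0)^{-1}(g\tilde Gx^{k-1}-v^{k-1}).$$
If $k\le100$, reverse every $s_i$ for which $s_iv_i^k+b<\delta(2-k/100)$. Its new margin exceeds $2\delta$. Then put $x_i^k=s_iX(s_iv_i^k)$. Subtracting consecutive steps gives
$$v^{k+1}-v^k=\tilde T_0\Theta^k(v^k-v^{k-1}),\qquad\Theta^k_{ii}=\frac{x_i^k-x_i^{k-1}}{v_i^k-v_i^{k-1}}-\frac1{f'(x_i)},$$
with $\Theta^k_{ii}=0$ when $v_i^k=v_i^{k-1}$.

These entries are bounded as long as the margins exceed $\delta/2$. Without a reversal this follows from (5). At a reversal, $|v_i^k-v_i^{k-1}|\ge\delta/100$, and both $|v_i^k|$ and $|v_i^{k-1}|$ are at most $b+|v_i^k-v_i^{k-1}|$.

While the path of $v$ has total length at most $N^{2/5}$, at most $CN^{4/5}$ coordinates have been reversed. On the others, $|\Theta^k_{ii}|\le C(|v_i^k-v_i^0|+|v_i^{k-1}-v_i^0|)$. So $\Theta^k$ is thin. Since $|v^1-v^0|\le CN^{3/8}$, induction and (16) give
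$$|v^{k+1}-v^k|\le CN^{3/8}\big(CN^{-1/30}\big)^{\lfloor k/2\rfloor}.$$
The length remaining after step $100$ is below $1/N$, so the margins do stay above $\delta/2$. The iteration converges to a fixed point $\tilde x$ of $\tilde G$, with $|\tilde x-x|\le CN^{3/8}$.

Let $\tilde D=\operatorname{diag}f'(\tilde x_i)$. The matrix $\Theta=(z+\tilde D)^{-1}-B_z$ is thin. By (16),
$$1-g\tilde G(z+\tilde D)^{-1}=(1-g\tilde GB_z)(1-\tilde T_z\Theta)$$
is invertible for $\operatorname{Re}z\ge0$ and $|z|\le gC_0+1$. For larger $|z|$ it is invertible by the Neumann series. Hence $\tilde x$ is stable. ∎

### D. From the mean to a typical network

Put $\xi=x/\sqrt q$ and $U=f(x)/\sigma$. The following definitions apply to any law $\mu$ of a pair $(\xi,U)$ that is symmetric under a global change of sign and has $\mathbb E\xi^2=1$. Write $m=\mathbb EU^2$ and $\beta=\mathbb E\xi U$.

For a coupling $\Pi$ of two copies of $\mu$, the second marked by a tilde, set
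$$\rho=\mathbb E_\Pi\,\xi\tilde\xi,\qquad\Psi(\Pi)=\mathbb E_\Pi\ln k_\rho(U,\tilde U)-\mathrm{KL}(\Pi|\mu\otimes\mu).$$
Here $k_\rho$ is the density, relative to $\gamma\otimes\gamma$, of two standard Gaussians with correlation $\rho$. We call $\mu$ *separating* if
$$|1-m|<1-\beta^2\qquad\text{and}\qquad\Psi(\Pi)<0\ \text{ whenever }0<|\rho|<1. \tag{17}$$

**Lemma 4.** *Let $\mu_n$ converge weakly to a separating law, with $\sup_n\mathbb Ee^{c(\xi^2+U^2)}<\infty$ for some $c>0$. For each $\delta>0$ and all large $n$, the law $\mu_n$ satisfies (17) with $\rho$ restricted to $0<|\rho|\le1-\delta$.*

*Proof.* The first inequality is an open condition. With $\theta=1-\beta^2$, the variational formula for relative entropy gives
$$\Psi\le\ln\mathbb E_{\mu_n\otimes\mu_n}\exp\Big[\frac{\rho\,U\tilde U}{1-\rho^2}+\theta\rho\,\xi\tilde\xi\Big]-\theta\rho^2-\frac{\ln(1-\rho^2)}2-\frac{m\rho^2}{1-\rho^2}.$$
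The right side is $\frac12\rho^2[(1-m)^2-\theta^2]+O(|\rho|^3)$, uniformly in $n$. This settles $0<|\rho|\le\rho_0$ for some $\rho_0>0$. On the remaining range, violating couplings would have a weak limit with $\Psi\ge0$, by uniform integrability and joint lower semicontinuity of KL. ∎

**Proposition 5.** *Let $\mu$ be separating, with $\Gamma\le1$, $S>0$ and $U$ sub-Gaussian. Suppose its density is positive and locally Lipschitz on a set $\{|x|>y_*\}$, $y_*\ge y_0$, and zero elsewhere. Then $\mathbb P(\mathcal N\ge e^{N(S-\epsilon)})\to1$ for every $\epsilon>0$.*

*Proof.* Fix $\delta$ so small that $4q\delta<1/4$ and $\mathsf H(4q\delta)<S/2$. By truncation and Lemma 4, we may assume that $\mu$ is regular and that $\Psi\le0$ for $|\rho|\le1-\delta$.

We bound $\mathbb E\mathcal R^2$. Collinear nonzero fixed points are equal or opposite, so they contribute at most $2\mathbb E\mathcal R$. For the other pairs $(x,\tilde x)$ we use the two-point Kac–Rice formula. By B.1, its determinant factor is at most $N^C\det D\det\tilde D$.

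*Pairs whose cosine is at most $1-2\delta$ in modulus.* Group them by the numbers $N_{jl}$ of indices with $x_i$ in cell $j$ and $\tilde x_i$ in cell $l$. There are at most $(N+1)^{n^2}$ such tables. A table defines the coupling $\Pi=\sum_{j,l}(N_{jl}/N)\,\mu_j\otimes\mu_l$, where $\mu_j$ is $\mu$ conditioned on cell $j$. On this table the Kac–Rice integrand is at most
$$\mu^{\otimes N}(x)\,\mu^{\otimes N}(\tilde x)\exp\big[2NS+N\,\mathbb E_\Pi\ln k_\rho+CN^{2/3}\big].$$
The table has probability at most $e^{-N\mathrm{KL}(\Pi|\mu\otimes\mu)}$ under $\mu^{\otimes N}\otimes\mu^{\otimes N}$. Since $\Psi\le0$, these pairs contribute at most $\exp[2NS+CN^{2/3}\ln N]$.

*The remaining pairs.* By symmetry, take the cosine positive. Opposite signs cost $(x_i-\tilde x_i)^2\ge4/3$, so the signs differ in at most $4q\delta N$ places.

Write $\tilde x=tx+x^\perp$, with $x^\perp\perp x$, and put $d=|x^\perp|/\sqrt N$. From $f(\tilde x)-tf(x)=gGx^\perp$ we get $|t^p-t|\le Cd$, hence $|\tilde x-x|\le C\sqrt Nd$. Lemma 3(a) therefore forces $d\ge1/N$.

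The Gaussian density is that of (11) multiplied by $\prod_i\varphi_{gd}(f(\tilde x_i)-tf(x_i))$. Rounding $t$ and $d$ to multiples of $N^{-5}$ changes it by a bounded factor. For fixed rounded values and fixed signs, this product times $\det\tilde D$ has integral at most one in $\tilde x$. These pairs thus contribute at most $\exp[N(S+\mathsf H(4q\delta))+o(N)]\le e^{2NS}$.

The Paley–Zygmund inequality and (15) now give
$$\mathbb P\big(\mathcal R\ge\tfrac12\mathbb E\mathcal R\big)\ge e^{-CN^{2/3}\ln N}.$$
We amplify this probability by isoperimetry, a device which goes back to [14]; see [15] for a discrete stability problem. By Gaussian isoperimetry, with probability tending to one $A$ lies within Frobenius distance $N^{3/8}$ of a matrix in this event. Lemma 3(b) maps each robust point of that matrix to an SFP for $A$. By Lemma 3(a), points with the same image have distinct sign patterns, which differ in $O(N^{4/5})$ places. So the map is at most $e^{o(N)}$ to one. ∎

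### E. Two families of separating laws

*1. Gaussian inputs.* Suppose that $U$ is standard Gaussian and $\beta^2<1$. Then $Q=k_\rho\cdot\mu\otimes\mu$ is a probability measure, and $\Psi=-\mathrm{KL}(\Pi|Q)$. For $0<|\rho|<1$, the Hermite expansion of the odd function $\mathbb E[\xi|U]$ gives
$$|\mathbb E_Q\,\xi\tilde\xi|\le\beta^2|\rho|+(1-\beta^2)|\rho|^3<|\rho|.$$
Hence $\Pi\ne Q$, and the law is separating.

Let $g<g_1$. Choose $\sigma$ such that $(\gamma_0,\sigma)$ has $\Gamma<1$ and a coupling larger than $g$. Replace the step $d\gamma_0/d\gamma=2\cdot1_{W>0}$ by a linear ramp on a short interval $[-\delta,\delta]$. Both strict inequalities persist, $U=sW$ remains standard Gaussian, and now $S>0$. Lowering $\sigma$ as in A.2 and applying Proposition 5 proves Theorem 2(a).

*2. Binary neurons.*

**Lemma 6.** *For every $\kappa\in[0,\infty]$, the law of $(\xi,U)=(s,sW)$ with $W\sim\gamma_\kappa$ is separating.*

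*Proof.* Let $P=\mathbb P(|Z|<\kappa)$. The cases $P=0$ and $P=1$ fall under E.1. Otherwise $\beta^2<m<1$, which gives the first condition in (17).

By symmetry take $\rho=\sin\theta>0$, and put $v=\cos\theta$. Let $Q=k_\rho\cdot\mu\otimes\mu$ have mass $1+z$. Then $(1+P)^2z$ is the covariance of $1_{|U|<\kappa}$ and $1_{|\tilde U|<\kappa}$ for Gaussians of correlation $\rho$. It lies in $[0,\rho^2P(1-P)]$ by the Hermite expansion. It is also at most $P^2(1/v-1)$, since $\mathbb P(|\tilde U|<\kappa\,|\,U)\le P/v$. Thus
$$z\le\frac{\rho^2}{(1+P)^2}\min\Big\{\frac{P^2}{v(1+v)},\ P(1-P)\Big\}. \tag{18}$$

Put $k=(3+P)/(1+P)>2$ and $\eta=kP/(1+P)$. Define $\tilde\theta$ by $\int s\tilde s\,dQ=(1+z)\sin\tilde\theta$. The Hermite expansion of $\operatorname{sign}(U)1_{|U|>\kappa}/(1+P)$ gives $0\le\sin\tilde\theta\le\rho(1-\eta)$. Jensen's inequality, applied to the partition $s\tilde s=\pm1$, gives
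$$e^\Psi\le\Big(\sum_\pm\sqrt{\Pi(\pm)Q(\pm)}\Big)^2=(1+z)\cos^2\frac{\theta-\tilde\theta}2 .$$
So it suffices that $z<\tan^2\frac{\theta-\tilde\theta}2$. This tangent squared is at least $\rho^2\eta^2/M$, where $M=(v+\sqrt{v^2+2\eta})^2$.

If $v\ge4\eta/k^2$, then $M\le4v^2+4\eta<k^2v(1+v)$, and the first bound in (18) concludes. Otherwise $M\le3\eta+\frac92v^2\le\eta(3+72\eta/k^4)$. The second bound then concludes, because $(3+P)^3>18(1-P)(1+P)^2$. ∎

### F. Steep wells and weak coupling

The upper bound in (4) follows from Theorem 1 and Markov's inequality. By Proposition 5, Theorems 2(b) and 3 follow once the maximizers are shown to be separating.

Suppose they are not. Then there is a sequence of non-separating maximizers with $S>0$, along which either $p\to\infty$, or $p$ is fixed and $g\to0$. We may assume $\kappa\to\kappa_*\in[0,\infty]$. All constants below are uniform along the sequence.

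*1. The limit is binary.* By (5) and (9), $X(\sigma W)\le C(1+|W|)^{1/3}$ and $X(\sigma W)\to1$ in probability. So $q\to1$ and $\chi(W):=|\xi|\to1$.

Next, $\mathrm{KL}(\nu|\gamma_\kappa)\to0$. If $\kappa_*=0$, this follows from (6). If $\kappa_*>0$, then $\sigma/p^2\to0$. For $k<\kappa_*$ and small $\eta>0$, the trial pair $(\gamma_k,(1+\eta)\sigma)$ eventually has coupling above $g$, and it has $\Gamma\to0$ by (7). Hence $S\ge\ln[2\Phi(k)]$ by A.2, and the claim follows from (6). So $\nu\to\gamma_{\kappa_*}$ in total variation.

By (3), $\ln(d\nu/d\gamma)-a\chi^2$ is increasing and concave, and $a=(m-1)/2$ is bounded. Convergence in total variation bounds this concave function at some point of $[1,2]$ and at some point of $[3,4]$. It is therefore at most $C(1+W_+)$, and $W$ is uniformly sub-Gaussian.

Lemmas 4 and 6 now exclude violations of (17), except with $|\rho|\to1$. Changing the sign of $\tilde x$ and symmetrizing, we obtain exchangeable couplings $\Pi$ with $\Psi\ge0$, $\rho=1-t$ and $t\to0$.

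*2. Nearby pairs.* Let $\alpha=\Pi(s\ne\tilde s)$. Since eventually $|\xi|\ge1/2$, and $\mathbb E(\xi-\tilde\xi)^2=2t$, we have $\alpha\le2t$.

Let $K(x,\cdot)$ be the measure under which $\tilde U\sim\mathcal N(\rho U,1-\rho^2)$ and each allowed sign $\tilde s$ has weight one. The definitions give
$$S+\Psi=-\mathbb E_\Pi\ln\frac{d\Pi}{d(\mu\otimes K)} .$$
Put $V=s\tilde U$, and let $\mathcal D$ be the relative entropy of $(W,V)$ with respect to $(W,\rho W+\sqrt{1-\rho^2}Z)$. The chain rule yields
$$0<S\le S+\Psi\le\mathsf H(\alpha)-\mathcal D. \tag{19}$$
So $S\to0$. This forces $\kappa_*=0$, which already proves Theorem 2(b).

Let $h=\sqrt{d\nu/d\gamma}$, and let $P_\rho$ be the Ornstein–Uhlenbeck operator on $L^2(\gamma)$. Put $\mathcal E_t=\langle h,(1-P_\rho)h\rangle$. Multiplying $K$ by $h(\tilde W)/h(W)$ leaves the expression for $S+\Psi$ unchanged. The resulting measure has masses $\langle h,P_{\pm\rho}h\rangle\le1$ on $\{\tilde s=\pm s\}$. Jensen's inequality on each of these sets gives
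$$0<S+\Psi\le\mathsf H(\alpha)-\mathcal E_t/2. \tag{20}$$

By (6), $h$ is within $C\sqrt\kappa$ of $\sqrt2\,1_{W>0}$ in $L^2(\gamma)$. For the latter function the quadratic form equals $\arccos(\rho)/\pi\ge\sqrt{2t}/\pi$. Hence $\mathcal E_t\ge c\sqrt t$ for $t\ge C\kappa^2$. The Hermite expansion shows that $\mathcal E_t$ is concave in $t$, so
$$\mathcal E_t\ge c\min\big(\sqrt t,\ t/\kappa\big). \tag{21}$$
Since $\mathsf H(\alpha)\le Ct\ln(1/t)$, (20) and (21) force $t\le e^{-c/\kappa}$.

*3. Marginality excludes the remaining pairs.* By (19), $S$ is now exponentially small in $1/\kappa$. If $\sigma/p^2$ were small, the trial pair $(\gamma_{\kappa/4},2\sigma)$ and (7) would give $S\ge\kappa/6$. So $\sigma\ge cp^2$.

For $-\kappa<W\le0$ the density of $W$ is at least $c\,e^{-\lambda X'^2}$. Use $v=f'(x)$ as integration variable, and note that $f''\le p^2$ on $(y_0,1)$. We get
$$1=\Gamma\ge\frac{c\,\sigma}{p^2}\int_0^1e^{-\lambda/v^2}\frac{dv}v,$$
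so $\lambda\ge c$. Lowering $\lambda$ to $c$ in (3) can only increase the mean of $X'^4$, and $X'^4e^{-cX'^2}$ is bounded. Thus $\mathbb EX'^4\le C$. Since $\chi'(W)=gX'(\sigma W)$, $g\le C/\kappa$, and $X'\le1/2$ on $[0,\infty)$,
$$\mathbb E\chi'^2=\Gamma=1,\qquad\mathbb E\big[\chi'^4(1+W^4)\big]\le C\kappa^{-4}. \tag{22}$$

Define
$$Y=\min\big\{\chi'(W)^2(W-V)_+^2/t,\ t^{-1/4}\big\}.$$
If $V=\rho W+\sqrt{1-\rho^2}Z$, then (22) and $W\ge-1$ give $\mathbb EY\ge1-C\sqrt t-C\kappa^{-4}t^{1/4}$. By (19), $\mathcal D\le\mathsf H(2t)$. Pinsker's inequality and $\kappa^{-1}\le C\ln(1/t)$ therefore give, eventually,
$$\mathbb E_\Pi[Y;\ s=\tilde s]\ge1-\tfrac12t^{1/5}.$$

When $s=\tilde s$ we have $V=\tilde W$, and concavity of $\chi$ gives $|\xi-\tilde\xi|\ge\chi'(W)(W-\tilde W)_+$. By exchangeability,
$$2t=\mathbb E_\Pi(\xi-\tilde\xi)^2\ge\alpha+2t\,\mathbb E_\Pi[Y;\ s=\tilde s].$$
So $\alpha\le t^{6/5}$, and hence $\mathsf H(\alpha)=o(t)$. This contradicts (20) and (21), and proves Theorem 3. ∎
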